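\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{\emph{Proof of #1.}}}

\title{Who Gains from a Simplistic Worldview?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Senkov and Kerman (2024) determine who gains when the receiver in a persuasion game treats his own and the sender's dimension of the state as independent. They assume binary dimensions, two actions and 0--1 payoffs. We allow any finite sets of states and actions, any full-support prior, and any payoffs, with the receiver's payoff possibly subject to an independent shock. We give a necessary and sufficient condition for the sender to gain weakly against every receiver. With two actions, we also give exact conditions for every receiver with given preferred actions to gain, or to lose. The binary rule is that underestimating conflict helps the sender and hurts the receiver. For a receiver without ties or redundant actions, its first half holds for all senders and priors exactly when all his mistakes in a state are equally costly, and both halves hold exactly when he has two actions. Finally, a sender with payoffs in $[0,1]$ whose dimension takes $n$ values loses at most $(n-1)/(4n)$ and gains at most $(n-1)/n$. Both constants are sharp.
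\end{abstract}

\noindent\textbf{Keywords:} Bayesian persuasion; correlation neglect; convex order

\noindent\textbf{JEL Classification:} D82, D83, D91

\section{Introduction}

In \cite{kg}, the sender (she) and the receiver (he) agree on how the state is distributed. \cite{sk} consider a state with two dimensions, one relevant to each player, and a \emph{naive} receiver who knows both marginal distributions but takes the dimensions to be independent. Their main result (Proposition 3) is that this \emph{simplistic worldview} helps the sender and hurts the receiver if it makes conflicts of interest look rarer than they are. It has the opposite effects if it makes them look more common. Their model has binary dimensions, two actions and 0--1 payoffs, so the receiver's error is a single number. What replaces this number in a larger problem?

Think of a firm that chooses among several sites on the advice of an environmental consultant. The two can disagree in many ways, and some disagreements matter more than others. By ignoring how profitability and environmental quality are related, the firm will usually overestimate some disagreements and underestimate others. The consultant can choose which of these errors to exploit.

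In this paper, we study the model for arbitrary finite states, actions and payoffs, under a full-support prior. We obtain three sets of results.

First, we characterize the priors and sender payoffs for which naivete weakly benefits the sender against every receiver (Proposition \ref{p:sender}). With two actions, the condition is that weighting her stakes by the ratio of true to perceived probabilities is a mean-preserving spread. For two actions and given preferred actions of the receiver, we obtain exact conditions for his welfare as well (Proposition \ref{p:receiver}). Here receivers may have an independent payoff shock, which we use to prove necessity.

Second, we find how far the binary rule extends (Propositions \ref{p:rule} and \ref{p:limits}). Consider a receiver without ties or redundant actions. The rule is correct about the sender, for all senders and priors, if and only if all the receiver's mistakes in a given state cost him the same. It is correct about both players if and only if there are two actions. With 0--1 payoffs for both players and a unique best action for the receiver in each state, it is correct for any number of actions.

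Third, we bound the size of the effect (Proposition \ref{p:size}). For each prior we compute the sender's largest possible gain and loss over all games, shocks included, in which her payoffs lie in $[0,1]$. Naivete can raise her payoff by almost $1$, but it always lowers it by less than $1/4$.

\subsection{Illustrative example}

We give the company of \cite{sk} three sites to choose from. Let $\sigma$ be the greenest site and $\rho$ the most profitable one. The consultant gets $1$ if the company picks $\sigma$, and the company gets $1$ if it picks $\rho$. Otherwise they get $0$. The prior is as follows.
\[
\begin{array}{c|ccc}
 &\rho=1&\rho=2&\rho=3\\\hline
\sigma=1&4/30&5/30&1/30\\
\sigma=2&1/30&4/30&5/30\\
\sigma=3&5/30&1/30&4/30
\end{array}
\]

Suppose first that the company is rational. The consultant cannot always recommend $\sigma$, because the company would then prefer site $\sigma+1$ (modulo $3$). She can recommend $\sigma$ except that, when $\rho=\sigma+1$, she recommends $\rho$ with probability $1/10$. The company obeys, and the payoffs are $0.95$ for her and $0.45$ for the company. This is optimal.\footnote{Let $m_i$ be the probability that the action is $\sigma$ and $\rho=\sigma+i$. Obedience implies $m_1\le1-m_1-m_2$, and $m_2\le0.1$. Her payoff is therefore at most $0.4+m_1+m_2\le0.95$.}

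A naive company assigns probability $1/9$ to every state. It regards the recommendation $\sigma$ as uninformative and is willing to follow it. The payoffs become $1$ and $0.4$.

The naive company underestimates every state in which interests are aligned, since $1/9<4/30$. In the binary model this would guarantee that it is not harmed. Here it is harmed, because it also underestimates the particular conflicts that were restraining the consultant.

\subsection{Related literature}

Our paper relates to three lines of work. The first concerns biased receivers. The model, and the idea of signing welfare effects by the perceived frequency of conflict, are due to \cite{sk}. We know of no earlier extension of their theorem beyond the binary case. In \cite{lmr}, the neglected correlation is between signals. \cite{cz} study persuasion under general updating rules and ask how such rules can be ranked.

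The second concerns heterogeneous priors and duality. Reweighting states by the ratio of the two priors is the method of \cite{ac}. Linear programming duality for persuasion is developed by \cite{kol}, and \cite{dm} interpret dual variables as prices. Lemma \ref{l:dual} and its counterpart for the naive receiver are applications of these ideas, and we do not claim them as new. Comparing two priors across all decision problems follows the approach of \cite{bl} to experiments.

The third concerns multidimensional states, beginning with \cite{rs}. Recently, \cite{yt} bound the receiver's payoff in a bit-guessing game in terms of the distance from the prior to the product of its marginals. Their players share a prior, and the constant in their total variation bound depends on the smallest state probability. In our setting only the receiver holds the product prior, and the bounds cover all finite games.

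\section{Preliminaries}

\subsection{The model}

The state is $\omega=(\sigma,\rho)\in\Sigma\times R$ and the action is $a\in A$. All three sets are finite, and $|A|\ge2$. The true prior $\mu$ has full support, with marginals $p$ on $\Sigma$ and $q$ on $R$. The sender's payoff is $v(a,\sigma)$ and the receiver's is $u(a,\rho)$. A rational receiver has prior $\mu$, and a naive one has prior $\hat\mu(\sigma,\rho)=p(\sigma)q(\rho)$. We write $\ell=\mu/\hat\mu$ and $x^+=\max\{x,0\}$.

The sender knows the receiver's prior $\nu\in\{\mu,\hat\mu\}$ and commits to a signal. An indifferent receiver acts as she wishes, so it suffices to consider recommendations $\pi(a|\omega)$. She solves
\begin{equation}\label{e:op}
\begin{aligned}
\max_\pi\ &\sum_{\sigma,\rho,a}\mu(\sigma,\rho)\pi(a|\sigma,\rho)v(a,\sigma)\\
\text{s.t. }&\sum_{\sigma,\rho}\nu(\sigma,\rho)\pi(a|\sigma,\rho)[u(a,\rho)-u(b,\rho)]\ge0\quad\text{for all }a,b\in A.
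\end{aligned}
\end{equation}
Among optimal signals she selects one that is best for the receiver.\footnote{This selection matters only for statements about the receiver's payoff. In the model of \cite{sk}, all optimal signals give him the same payoff.} All payoffs are evaluated under $\mu$. The sender and receiver get $V$ and $U$ when he is rational, and $\hat V$ and $\hat U$ when he is naive. The sender's first-best payoff is $\bar V=\sum_\sigma p(\sigma)\max_av(a,\sigma)$.

We allow the receiver's payoff to depend also on a \emph{shock} $z$. It has a commonly known full-support distribution $\zeta$ on a finite set, it is independent of $\omega$, and the signal may depend on it. This is the same model with $(\rho,z)$ as the receiver's dimension: the two priors are $\mu\otimes\zeta$ and $\hat\mu\otimes\zeta$, and $\ell$ is unchanged. We therefore suppress $z$ where possible. The phrase ``every receiver'' refers to every choice of shock and payoff function.

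A receiver is \emph{all-or-nothing} if
\[
u(a,\rho)=w(\rho)\one\{a=\alpha(\rho)\}+f(\rho)
\]
for some \emph{stakes} $w>0$, some function $f$, and some \emph{targets} $\alpha$ that map onto $A$. We call any action other than the target a \emph{mistake}. When we fix targets $\alpha:R\to A$, the shock may affect $w$ and $f$ but not $\alpha$. Given targets, let
\[
R_a=\alpha^{-1}(a),\qquad g(\sigma,\rho)=\max_av(a,\sigma)-v(\alpha(\rho),\sigma),\qquad C=\{\omega:g(\omega)>0\}.
\]
The states in $C$ are the \emph{conflict states}.

The model of \cite{sk} is the case $\Sigma=R=A=\{0,1\}$, $v=\one\{a=\sigma\}$, $u=\one\{a=\rho\}$ and $q(1)<q(0)$. There $\mu-\hat\mu$ equals the same number $c$ in both conflict states.

\subsection{Benchmark}

We describe optimal signals by prices. Multipliers $\eta_{ab}\ge0$ on the constraints in (\ref{e:op}) assign to recommendation $a$, at $\rho$, the price
\[
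\lambda^\eta_\rho(a)=\sum_b\eta_{ab}[u(b,\rho)-u(a,\rho)].
\]
For $\lambda\in\mathbb R^A$, define
\[
\Phi^\nu_\rho(\lambda)=\sum_\sigma\max_a\{\mu(\sigma,\rho)v(a,\sigma)-\nu(\sigma,\rho)\lambda(a)\}.
\]

\begin{lemma}\label{l:dual}
We have $V=\min_{\eta\ge0}\sum_\rho\Phi^\mu_\rho(\lambda^\eta_\rho)$. At a minimizer $\eta$, every optimal signal recommends only actions that maximize $v(a,\sigma)-\lambda^\eta_\rho(a)$.
\end{lemma}

\section{Optimal signal when the receiver is naive}

Against a naive receiver, the sender earns payoffs according to true probabilities but pays prices according to perceived ones. The resulting change in her surplus at $\rho$ is
\begin{equation}\label{e:c}
c_\rho(\lambda)=\Phi^{\hat\mu}_\rho(\lambda)-\Phi^\mu_\rho(\lambda).
\end{equation}
This function depends only on $\mu$ and $v$. Since both priors have marginal $q$, adding a constant to all prices leaves it unchanged.

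\begin{lemma}\label{l:sand}
We have $\hat V=\min_{\eta\ge0}\sum_\rho\Phi^{\hat\mu}_\rho(\lambda^\eta_\rho)$. At a minimizer $\hat\eta$, every optimal signal recommends only actions that maximize $\ell(\sigma,\rho)v(a,\sigma)-\lambda^{\hat\eta}_\rho(a)$. If $\eta$ is a minimizer in Lemma \ref{l:dual}, then
\[
\sum_\rho c_\rho(\lambda^{\hat\eta}_\rho)\le\hat V-V\le\sum_\rho c_\rho(\lambda^\eta_\rho).
\]
\end{lemma}

For an all-or-nothing receiver, obedience only limits the amount of mistakes. Let
\[
Y^\nu(a,b)=\sum_{\rho\in R_b}w(\rho)\sum_\sigma\nu(\sigma,\rho)\pi(a|\sigma,\rho),\qquad Q_a=\sum_{\rho\in R_a}w(\rho)q(\rho)>0.
\]

\begin{lemma}\label{l:aon}
For an all-or-nothing receiver with prior $\nu$, a signal is obedient if and only if $Y^\nu(a,b)\le Y^\nu(a,a)$ for all $a\ne b$. Equivalently,
\begin{equation}\label{e:pack}
Y^\nu(a,b)+\sum_{a'\ne a}Y^\nu(a',a)\le Q_a\qquad\text{for all }a\ne b.
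\end{equation}
The selected signal recommends a mistake $a$ only if $v(a,\sigma)>v(\alpha(\rho),\sigma)$, and hence only in conflict states.
\end{lemma}

With two actions, let $x(\omega)$ be the probability of a mistake. Then (\ref{e:pack}) is the single budget constraint $\sum\nu wx\le B$, where $B=\min_aQ_a$. Let $L$ and $\hat L$ be the true loss $\sum\mu wx$ of the rational and the naive receiver, so that $\hat U-U=L-\hat L$.

\begin{proposition}\label{p:two}
Let $|A|=2$ and let the receiver be all-or-nothing.
\begin{enumerate}
\item We have $L=\min\{B,\sum_C\mu w\}$. A selected signal for the naive receiver is obtained as follows. List the conflict states by decreasing $\ell g/w$, with ties ordered by increasing $\ell$ and then arbitrarily. Set $x=1$ down the list until the list ends or $\sum\hat\mu wx$ reaches $B$, randomizing in the last state used.
\item If $\hat V\ge V$, then $\hat U\le U$. If $\hat V>V$, then $\hat U<U$.
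\end{enumerate}
\end{proposition}

\section{Welfare implications of a simplistic worldview}

Our main result shows that the functions $c_\rho$ play the role of the number $c$ in the binary model.

\begin{proposition}\label{p:sender}
Fix $\mu$ and $v$.
\begin{enumerate}
\item $\hat V\ge V$ for every receiver if and only if $c_\rho(\lambda)\ge0$ for all $\rho$ and all $\lambda\in\mathbb R^A$.
\item $\hat V\le V$ for every receiver if and only if $\ell(\sigma,\cdot)\equiv1$ whenever $v(\cdot,\sigma)$ is not constant. In that case $\hat V=V$ for every receiver.
\item Let $\alpha:R\to A$ be onto. Then $\hat V\ge V$ for every all-or-nothing receiver with targets $\alpha$ if and only if $c_\rho(\lambda)\ge0$ for all $\rho$ and all $\lambda\ge0$ with $\lambda(\alpha(\rho))=0$. The same equivalence holds with $\hat V\le V$ and $c_\rho(\lambda)\le0$.
\end{enumerate}
\end{proposition}

To interpret the condition, take $A=\{0,1\}$, $s=v(1,\cdot)-v(0,\cdot)$ and $t=\lambda(1)-\lambda(0)$. Then
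\begin{equation}\label{e:cx}
c_\rho(\lambda)=\sum_\sigma\hat\mu\,(\ell s-t)^+-\sum_\sigma\mu\,(s-t)^+.
\end{equation}
So (i) requires, for every $\rho$, that the distribution of $\ell s$ under $p$ be a mean-preserving spread of the distribution of $s$ under $\mu(\cdot|\rho)$. Intuitively, $\ell s$ is what the sender gains per unit of perceived probability. Dispersion in this gain is valuable because she chooses where to spend her credibility. The condition in (iii) is the increasing convex order between $\ell g$ and $g$ under the same two distributions.

With two actions, the receiver's welfare has an exact test of its own. Fix targets $\alpha$. For each $\rho$, list the conflict states $(\sigma,\rho)$ by decreasing $\ell g$, with ties ordered by increasing $\ell$. Let $d_\rho(j)$ be the sum of $\mu-\hat\mu$ over the first $j$ states, with $d_\rho(0)=0$.

\begin{proposition}\label{p:receiver}
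Fix $\mu$ and $v$, let $|A|=2$, and let $\alpha:R\to A$ be onto. Then $\hat U\ge U$ for every all-or-nothing receiver with targets $\alpha$ if and only if $d_\rho(j)\le0$ for all $\rho$ and $j$. The same equivalence holds with $\hat U\le U$ and $d_\rho(j)\ge0$.
\end{proposition}

Thus naivete protects the receiver when he overestimates the conflicts that the sender exploits first. The tests for the two players differ, and naivete can strictly hurt both.\footnote{Take $\Sigma=\{1,2\}$, $R=A=\{0,1\}$, $v=a\sigma$, $\alpha(\rho)=\rho$, $w(0)=4$, $w(1)=1$, $\mu(1,0)=\mu(2,1)=3/8$ and $\mu(2,0)=\mu(1,1)=1/8$. By Proposition \ref{p:two}, naivete lowers the sender's gain over full disclosure from $1/4$ to $3/16$. It raises the receiver's loss from $1/2$ to $3/4$.}

We now turn to conditions that use only the set of conflict states.

\begin{proposition}\label{p:rule}
Let the receiver be all-or-nothing with targets $\alpha$, and let $A$ be arbitrary.
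\begin{enumerate}
\item If $\hat\mu\le\mu$ on $C$, then $\hat V\ge V$. If $\hat\mu<\mu$ on $C$, then $\hat V>V$ exactly when $V<\bar V$.
\item If $\hat\mu\ge\mu$ on $C$, then $\hat V\le V$. If $\hat\mu>\mu$ on $C$, then $\hat V<V$ exactly when $\hat V<\bar V$.
\item Suppose that $|A|=2$, or that $w\equiv1$ and $v$ takes values in $\{0,1\}$. Then (i) and (ii) also hold with $U-\hat U$ in place of $\hat V-V$, with the same criteria for strictness.
\item The hypotheses cannot be weakened when stakes are unrestricted. If $\hat\mu>\mu$ in one conflict state, then each $v(\cdot,\sigma)$ can be multiplied by a positive number so that $\hat V<V$ for some all-or-nothing receiver with targets $\alpha$ and, if $|A|=2$, $\hat U>U$ for some such receiver. If $\hat\mu<\mu$ in one conflict state, the same holds with $\hat V>V$ and $\hat U<U$.
\end{enumerate}
\end{proposition}

In the binary model, $V<\bar V$ means $\mu(1,1)<\mu(1,0)$, and $\hat V<\bar V$ means $\hat\mu(1,1)<\hat\mu(1,0)$. Parts (i)--(iii) therefore contain Proposition 3 of \cite{sk}, including its conditions for strictness.

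The next result shows that the restrictions on the receiver are needed, even without shocks and under a stronger hypothesis on the prior. Call $u$ \emph{regular} if every $\rho$ has a unique best action $\alpha(\rho)$ and every action is the unique best reply to some belief. A regular $u$ with two actions is all-or-nothing. Say that the worldview \emph{understates conflict} if $\hat\mu\le\mu$ on $C$ and $\hat\mu\ge\mu$ off $C$. It \emph{overstates conflict} if both inequalities are reversed.

\begin{proposition}\label{p:limits}
Fix $R$, $A$ and a regular $u$.
\begin{enumerate}
\item If $u$ is not all-or-nothing, there are $(\Sigma,v,\mu)$ for which the worldview understates conflict and $\hat V<V$. There are others for which it overstates conflict and $\hat V>V$.
\item If $u$ is all-or-nothing and $|A|\ge3$, there are $(\Sigma,v,\mu)$ for which the worldview understates conflict and $\hat U>U$. There are others for which it overstates conflict and $\hat U<U$.
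\end{enumerate}
Hence the rule that understating conflict weakly helps the sender holds for all $(\Sigma,v,\mu)$ if and only if $u$ is all-or-nothing. The rule that it also weakly hurts the receiver holds for all $(\Sigma,v,\mu)$ if and only if $|A|=2$.
\end{proposition}

The two failures have different causes. When some mistakes are milder than others, recommending a mild mistake can make a recommendation more credible, so mistakes are no longer a pure cost. With three actions, one unit of credibility supports several mistakes at once. Naivete can then lead the sender to give up several mistakes in exchange for one.

Finally, we ask how large the effect can be. Let
\[
D=\sum_\omega\mu(\omega)(1-\ell(\omega))^+,\qquad T=\sum_\omega(\mu(\omega)-\hat\mu(\omega))^+.
\]

\begin{proposition}\label{p:size}
Fix $\mu$ and let $n=\min\{|\Sigma|,|R|\}$.
\begin{enumerate}
\item Over all finite action sets, all $v$ with values in $[0,1]$ and all receivers,
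\[
\inf(\hat V-V)=-D\qquad\text{and}\qquad\sup(\hat V-V)=T.
\]
\item We have $D\le(n-1)/(4n)$ and $T\le(n-1)/n$. For every $n$, neither constant can be lowered.
\end{enumerate}
\end{proposition}

The sender loses only in states that the receiver overestimates. If he overestimates a state slightly, she can almost keep her old recommendation there. If he overestimates it greatly, the state is too rare to matter much. The damage is largest at $\ell=1/2$, which gives the factor $1/4$.

\section{Conclusion}

The welfare effect of a simplistic worldview depends on how it changes the sender's gain per unit of perceived probability. This yields an exact test for the sender in all finite games and, with two actions, an exact test for the receiver. It also delimits the problems in which perceived conflict alone determines who gains. Two questions remain open. We have no exact test for the receiver with three or more actions. Also, the necessity parts of Propositions \ref{p:sender}--\ref{p:rule} and the sharpness in Proposition \ref{p:size} use payoff shocks, and we do not know their exact counterparts when shocks are excluded.

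\appendix
\section{Proofs}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}

\pf{Lemmas \ref{l:dual} and \ref{l:sand}}
Problem (\ref{e:op}) is a bounded linear program. It is feasible, since the sender can recommend a best action for each $\rho$. Its Lagrangian is
\[
\sum_{\sigma,\rho,a}\pi(a|\sigma,\rho)\,[\mu(\sigma,\rho)v(a,\sigma)-\nu(\sigma,\rho)\lambda^\eta_\rho(a)],
\]
whose maximum over $\pi$ is $\sum_\rho\Phi^\nu_\rho(\lambda^\eta_\rho)$. Strong duality gives both formulas and shows that optimal signals maximize the Lagrangian. Evaluating each dual objective at the minimizer of the other gives the two bounds.\qed

\pf{Lemma \ref{l:aon}}
The constraint for $(a,b)$ in (\ref{e:op}) reads $Y^\nu(a,a)-Y^\nu(a,b)\ge0$. Since $\sum_{a'}Y^\nu(a',a)=Q_a$, this is (\ref{e:pack}). Replacing a mistake by the target preserves (\ref{e:pack}) and strictly helps the receiver. If $v(a,\sigma)\le v(\alpha(\rho),\sigma)$, it does not hurt the sender. So the selected signal contains no such mistake.\qed

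\pf{Proposition \ref{p:two}}
(i) By Lemma \ref{l:aon}, the sender maximizes $\sum_C\mu gx$ subject to $\sum_C\nu wx\le B$. Since $g>0$ on $C$, every optimum spends $\min\{B,\sum_C\nu w\}$, which gives $L$. For $\nu=\hat\mu$, a unit of budget spent at $\omega$ gives the sender $\ell g/w$ and causes a true loss of $\ell$. By the usual exchange argument for the fractional knapsack problem, the stated order maximizes her payoff and, subject to that, minimizes the loss.

(ii) If $\hat U\ge U$, then $\hat L\le L\le B$. The signal for the naive receiver is then obedient for the rational one, so $\hat V\le V$. If in addition $\hat V=V$, that signal is optimal against the rational receiver, and the selection rule gives $\hat U\le U$. Both claims follow.\qed

\medskip
The necessity proofs use receivers who impose quotas at one value $\rho_0$ and almost no restriction elsewhere. Fix any map $\alpha:R\to A$, let $a_0=\alpha(\rho_0)$, and fix $k\in\mathbb R^A_+$ with $k(a_0)=0$. Define
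\[
F^\nu(k)=\max_\pi\Big\{\sum_{\sigma,a}\mu(\sigma,\rho_0)\pi(a|\sigma)v(a,\sigma):\ \sum_\sigma\nu(\sigma,\rho_0)\pi(a|\sigma)\le k(a)\text{ for all }a\ne a_0\Big\}.
\]
This linear program is feasible for all such $k$, so its value is continuous in $k$.

For $\varepsilon\in(0,1)$, the \emph{quota receiver} is the following all-or-nothing receiver. The shock takes values in $\{*\}\cup A$, with $\zeta(*)=1-\varepsilon$ and the rest spread evenly. Pairs $(\rho,z)$ with $z\ne*$ are called \emph{rare}. The target at $(\rho,*)$ is $\alpha(\rho)$. At a rare pair it is $\alpha(\rho)$ if $\alpha$ is onto, and $z$ otherwise. The rare pairs with target $a$ thus have total probability $P_a\in(0,\varepsilon]$, and we give each of them the stake $(k(a)+\varepsilon)/P_a$. Finally, $w(\rho_0,*)=1/(1-\varepsilon)$ and $w(\rho,*)=\varepsilon$ for $\rho\ne\rho_0$.

\begin{lemma}\label{l:quota}
For the quota receiver, $\hat V-V\to F^{\hat\mu}(k)-F^\mu(k)$ as $\varepsilon\to0$.
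\end{lemma}

\begin{proof}
Fix $\nu$. Recommend the target at rare pairs, a solution of the program $F^\nu(k)$ at $(\rho_0,*)$, and a best action of the sender elsewhere. Then $Y^\nu(a,b)\le k(a)+\varepsilon\le Y^\nu(a,a)$ for $a\ne b$, so this signal is obedient. Conversely, every obedient signal satisfies, for $a\ne a_0$,
\[
\sum_\sigma\nu(\sigma,\rho_0)\pi(a|\sigma,\rho_0,*)\le Y^\nu(a,a_0)\le Q_a\le k(a)+2\varepsilon.
\]
Rare pairs contribute $O(\varepsilon)$ to the sender's payoff. Her value therefore tends to $F^\nu(k)+\sum_{\rho\ne\rho_0}\sum_\sigma\mu(\sigma,\rho)\max_av(a,\sigma)$. The last term does not depend on $\nu$.
\end{proof}

\pf{Proposition \ref{p:sender}}
\emph{Sufficiency in (i) and (iii).} With a shock, $c_{(\rho,z)}=\zeta(z)c_\rho$. So by Lemma \ref{l:sand}, $c_\rho\ge0$ for all $\rho$ implies $\hat V\ge V$, and $c_\rho\le0$ for all $\rho$ implies $\hat V\le V$. For an all-or-nothing receiver, $\lambda^\eta_\rho(\alpha(\rho))\le0\le\lambda^\eta_\rho(a)$ for every mistake $a$. After adding a constant, his price vectors are thus of the form in (iii), and the sign of $c_\rho$ is needed only there.

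\emph{Necessity in (i) and (iii).} Suppose that $c_{\rho_0}(\lambda)<0$. In (i), subtract a constant so that $\min_a\lambda(a)=0$, and choose any $\alpha$ with $\lambda(\alpha(\rho_0))=0$. In both cases we then have $\lambda\ge0$ and $\lambda(a_0)=0$. Let $\pi$ attain the maxima in $\Phi^\mu_{\rho_0}(\lambda)$, and set $k(a)=\sum_\sigma\mu(\sigma,\rho_0)\pi(a|\sigma)$ for $a\ne a_0$. Feasibility of $\pi$ and weak duality give, respectively,
\[
F^\mu(k)\ge\Phi^\mu_{\rho_0}(\lambda)+\lambda\cdot k,\qquad F^{\hat\mu}(k)\le\Phi^{\hat\mu}_{\rho_0}(\lambda)+\lambda\cdot k.
\]
Hence $F^{\hat\mu}(k)-F^\mu(k)\le c_{\rho_0}(\lambda)<0$, and Lemma \ref{l:quota} gives a receiver with $\hat V<V$. In (iii) he has targets $\alpha$. If $c_{\rho_0}(\lambda)>0$, exchanging the superscripts $\mu$ and $\hat\mu$, and defining $k$ with $\hat\mu$, gives a receiver with $\hat V>V$.

\emph{Part (ii).} We have just shown that $\hat V\le V$ for every receiver if and only if $c_\rho\le0$ for all $\rho$. Assume the latter. Fix $a\ne b$ and let $s=v(a,\cdot)-v(b,\cdot)$. Take $\lambda(a)=t$, $\lambda(b)=0$, and all other prices so high that those actions are never maximizers. Then (\ref{e:cx}) applies. Integrate it over $t\ge0$, add the same inequality with $a$ and $b$ exchanged, and sum over $\rho$. This gives $\sum\hat\mu\,\ell^2s^2\le\sum\mu s^2$. Since $s$ depends only on $\sigma$, we have $\sum\hat\mu s^2=\sum\mu s^2$, and so
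\[
\sum\hat\mu\,(\ell-1)^2s^2=\sum\hat\mu\,\ell^2s^2-\sum\mu s^2\le0.
\]
Thus $\ell=1$ wherever $s\ne0$, for every pair $a,b$.

Conversely, suppose that $\ell(\sigma,\cdot)\equiv1$ whenever $v(\cdot,\sigma)$ is not constant. Such $\sigma$ contribute zero to $c_\rho(\lambda)$. The others contribute $\min_a\lambda(a)$ times the sum of $\mu-\hat\mu$ over them, which is also zero. So $c_\rho\equiv0$ and $\hat V=V$.\qed

\pf{Proposition \ref{p:receiver}}
\emph{Sufficiency.} Let $x$ be the signal in Proposition \ref{p:two}(i). For each value of the receiver's dimension, we may take $x$ to have the form $(1,\dots,1,\theta,0,\dots,0)$ along the list that defines $d_\rho$. Then $\sum_\sigma(\mu-\hat\mu)x$ is a convex combination of two consecutive values of $d_\rho$, multiplied by $\zeta(z)$ if there is a shock.

If all $d_\rho(j)\le0$, then $\hat L\le\sum\hat\mu wx\le B$. Also $\hat L\le\sum_C\mu w$, so $\hat L\le L$. If all $d_\rho(j)\ge0$, there are two cases. Either $x=1$ on $C$ and $\hat L=\sum_C\mu w\ge L$, or the budget is exhausted and $\hat L\ge\sum\hat\mu wx=B\ge L$.

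\emph{Necessity.} Suppose that $d_{\rho_0}(j)\ne0$, and let $C_0$ be the set of conflict states with $\rho=\rho_0$. For $0\le k\le\hat\mu(C_0)$, let $m(k)$ be the true probability of a mistake when the list for $\rho_0$ is filled up to perceived probability $k$. The function $m$ is continuous and strictly increasing. Choose $k>0$ slightly below the perceived probability of the first $j$ states. Then $m(k)-k$ has the sign of $d_{\rho_0}(j)$. Moreover, $k<\hat\mu(C_0)\le q(\rho_0)$ and $m(k)<\mu(C_0)$.

Take the quota receiver with quota $k$ on the action $a_1\ne a_0$, and let $\varepsilon\to0$. Then $B\to k$. Rare pairs with target $a_1$ have stakes of at least $k/\varepsilon$. They eventually come after all of $C_0\times\{*\}$ in the list of Proposition \ref{p:two}, and the budget runs out before they are reached. All remaining pairs other than $(\rho_0,*)$ have stake-weighted probability at most $2\varepsilon$ in total, under either prior. Hence $\hat L\to m(k)$. On the other hand,
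\[
\min\{B,\mu(C_0)\}\le L\le B.
\]
If $d_{\rho_0}(j)>0$, then $m(k)>k$, so $\hat L>L$ for small $\varepsilon$. If $d_{\rho_0}(j)<0$, then $m(k)<\min\{k,\mu(C_0)\}$, so $\hat L<L$ for small $\varepsilon$.\qed

\pf{Proposition \ref{p:rule}}
(i) The selected signal for the rational receiver has mistakes only in $C$. If $\hat\mu\le\mu$ on $C$, each term on the left of (\ref{e:pack}) weakly falls when $\hat\mu$ replaces $\mu$. The signal remains obedient, so $\hat V\ge V$. If $\hat\mu<\mu$ on $C$, each positive term strictly falls. Since $Q_a>0$, all constraints become slack. The sender can then mix in her first-best signal with a small probability, which is a strict improvement if $V<\bar V$. If $V=\bar V$, no improvement is possible.

(ii) Apply the same argument to the selected signal for the naive receiver.

(iii) Suppose that $w\equiv1$ and $v$ takes values in $\{0,1\}$. By Lemma \ref{l:aon}, each mistake in a selected signal gives $1$ to the sender and costs the receiver $1$, relative to the target. So $U-\hat U=\hat V-V$.

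Now let $|A|=2$. If $V=\hat V=\bar V$, both selected signals have $x=\one_C$, so $U=\hat U$. Together with Proposition \ref{p:two}(ii), this settles case (i). In case (ii), $\hat L\le\sum\hat\mu wx\le B$ and $\hat L\le\sum_C\mu w$, so $\hat L\le L$. Suppose that $\hat\mu>\mu$ on $C$ and $\hat V<\bar V$. Then $x\ne\one_C$, so $\hat L<\sum_C\mu w$ and the budget is exhausted. Hence also $\hat L<\sum\hat\mu wx=B$, and $\hat L<L$.

(iv) Let $\omega_0=(\sigma_0,\rho_0)$ be the conflict state. Give every mistake at $\rho_0$ the price $t$ and the target the price $0$, where $0<t<\min\{g(\omega_0),\ell(\omega_0)g(\omega_0)\}$. Scale down $v(\cdot,\sigma)$ for all $\sigma\ne\sigma_0$ until $g$ and $\ell g$ are below $t$ at $(\sigma,\rho_0)$. Then $c_{\rho_0}(\lambda)=t(\mu-\hat\mu)(\omega_0)$ and, with two actions, $d_{\rho_0}(1)=(\mu-\hat\mu)(\omega_0)$. Apply Propositions \ref{p:sender}(iii) and \ref{p:receiver}.\qed

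\medskip
Write $h_{ab}=u(a,\cdot)-u(b,\cdot)$. Call $a\ne b$ \emph{adjacent} if they are the only best replies to some full-support belief.

\begin{lemma}\label{l:adj}
If $u$ is regular and not all-or-nothing, there are adjacent actions $a,b$ and $\rho_1,\rho_2\in R$ with
\[
h_{ab}(\rho_1)>0\ge h_{ab}(\rho_2),\qquad\alpha(\rho_1)\ne a,\qquad\alpha(\rho_1)\ne\alpha(\rho_2).
\]
\end{lemma}

\begin{proof}
Let $X_a=\{x\in\mathbb R^R_+:h_{ab}\cdot x\ge0\text{ for all }b\}$. By regularity, this cone is full-dimensional and is not the whole orthant. We first show that only the constraints for $b$ adjacent to $a$ are needed to define it.

Take a facet that lies in no coordinate hyperplane, and a point $x$ in its relative interior. A valid inequality that is tight at $x$ is tight on the whole facet, so $x$ has full support. If two actions $b\ne b'$ both tied with $a$ at $x$, then, after relabeling, $h_{ab'}=\tau h_{ab}$ for some $\tau\in(0,1]$. The payoff of $b'$ would be a convex combination of those of $a$ and $b$, contradicting regularity. So the facet comes from an adjacent action. In particular, every action has an adjacent one.

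Suppose now that the required configuration does not exist, and let $a,b$ be adjacent. Assume that $h_{ab}(\rho)>0$ and $\alpha(\rho)=a'\ne a$ for some $\rho$. Then $a'\ne b$, and every state with $h_{ab}\le0$ has best action $a'$. Some state has $h_{ab}<0$. Using it as $\rho_1$ for the pair $(b,a)$, we find that every state with $h_{ab}\ge0$ also has best action $a'$. So $a'$ is strictly dominant, contradicting regularity. By symmetry, $h_{ab}$ is therefore positive exactly on $R_a$, negative exactly on $R_b$, and zero elsewhere. In particular, $\alpha$ is onto.

If some $b\ne a$ were not adjacent to $a$, take $\rho\in R_b$. Then $h_{ab'}(\rho)=0$ for all $b'$ adjacent to $a$. So $a$ would be optimal at $\rho$, although $b$ is the unique best action there. Hence all pairs are adjacent, and all mistakes at any $\rho$ give the same payoff. This makes $u$ all-or-nothing, a contradiction.
\end{proof}

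\pf{Proposition \ref{p:limits}}
We specify priors as unnormalized measures, one row for each $\sigma$. Normalization changes no comparison. Let $e_i$ be the unit vector of $\rho_i$.

(i) Take $a,b,\rho_1,\rho_2$ from Lemma \ref{l:adj} and write $h=h_{ab}$. Let $q^\circ$ be a full-support belief to which $a$ and $b$ are the only best replies. Let $\rho_3$ minimize $h$, and rescale $u$ so that $h(\rho_3)=-1$. Put $r=q^\circ+e_3$. There are three values of $\sigma$, with rows
\[
\sigma_+:\ r,\qquad\sigma_0:\ \varepsilon r+t(e_1-e_2),\qquad\sigma_-:\ \varepsilon r-t(e_1-e_2),
\]
where $\varepsilon$ is small and $0<|t|<\varepsilon\min r$. Setting $t=0$ gives $\hat\mu$. The sender gets $0$ from every action other than $a$. From $a$ she gets $s(\sigma)$, where $s(\sigma_+)=1$, $s(\sigma_0)=0$ and $s(\sigma_-)=-M$.

We claim that for large $M$ her value against prior $\nu$ is $1+\kappa$, where
\[
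\kappa=\sum_\rho\nu(\sigma_0,\rho)h(\rho)^+=O(\varepsilon).
\]
Adding the constraint for $(a,b)$ to the objective bounds the value by $\sum(\mu s+\nu h)^+$. Row $\sigma_+$ contributes $\sum r(1+h)=1$, row $\sigma_0$ contributes $\kappa$, and row $\sigma_-$ contributes $0$.

To attain the bound, recommend $a$ on the part $q^\circ+\kappa e_3$ of row $\sigma_+$, and in row $\sigma_0$ wherever $h>0$. Recommend $\alpha(\rho_3)\ne a$ otherwise. The perceived measure on $R$ that accompanies $a$ is orthogonal to $h$ and equals $q^\circ+O(\varepsilon)$. The one that accompanies $\alpha(\rho_3)$ equals $e_3+O(\varepsilon)$. Both recommendations are obedient for small $\varepsilon$, which proves the claim. It follows that $V-\hat V=t\,h(\rho_1)$.

Now give the sender a small bonus for action $\alpha(\rho_2)$ at $\sigma_0$, and for action $\alpha(\rho_1)$ at $\sigma_-$. The feasible signals do not change, so $V-\hat V$ keeps the sign of $t$. The actions $a$, $\alpha(\rho_1)$ and $\alpha(\rho_2)$ are distinct. Hence $(\sigma_0,\rho_1)$ and $(\sigma_-,\rho_2)$ are conflict states, while $(\sigma_0,\rho_2)$ and $(\sigma_-,\rho_1)$ are not. The worldview thus understates conflict if $t>0$ and overstates it if $t<0$.

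(ii) Let $A=\{1,\dots,m\}$ with $m\ge3$, and pick $\rho_1\in R_1$ and $\rho_2\in R_2$. Let $r=\delta$ on $R_1$ and $r=1$ elsewhere, where $\delta$ is small. For $t=\pm1/2$, take the rows
\[
\sigma_1:\ r-t\delta^2(e_1-e_2),\qquad\sigma_2:\ \delta r+t\delta^2(e_1-e_2).
\]
Again $t=0$ gives $\hat\mu$. Let $v(a,\sigma_1)=\one\{a=1\}$ and $v(a,\sigma_2)=s\one\{a=2\}$ with $s>0$. The worldview understates conflict if $t>0$ and overstates it if $t<0$. Put $\gamma=\sum_{b\ne1}1/\min_{R_b}w$. Choose $s$ so that $\gamma$ lies strictly between $s/w(\rho_1)$ and $(1+t)s/w(\rho_1)$, and $s/w(\rho)\ne\gamma$ for all $\rho\in R_1$.

By Lemma \ref{l:aon}, the only mistakes are action $1$ in row $\sigma_1$ and action $2$ in row $\sigma_2$. So (\ref{e:pack}) holds automatically for $a\ge3$. For $a=1$ it reads
\[
Y^\nu(1,b)\le H:=Q_1-Y^\nu(2,1)\qquad\text{for all }b\ne1,
\]
and $H=O(\delta)$. For $a=2$ it is then slack, since its left side is $O(\delta)$ and $Q_2\ge w(\rho_2)$. The sender therefore recommends $2$ at every $(\sigma_2,\rho)$ with $\rho\notin R_1$, against either receiver. She also sets $Y^\nu(1,b)=H$ for each $b\ne1$.

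In row $\sigma_1$ and outside $R_1$, every state has mass of order one and $\mu/\nu=1+O(\delta^2)$. A unit of $H$ is thus worth $\gamma+O(\delta^2)$ to her, and the mistakes in this row cause a true loss of $(m-1)H+O(\delta^3)$. A unit of $Y^\nu(2,1)$ placed at $(\sigma_2,\rho)$, with $\rho\in R_1$, is worth $(\mu/\nu)s/w(\rho)$ and lowers $H$ by one unit. For small $\delta$, she recommends $2$ there for sure if this worth exceeds $\gamma$, and never otherwise. In row $\sigma_2$, the two signals thus differ only at $\rho_1$, where $\hat\mu=\delta^2$ and $\mu=(1+t)\delta^2$.

If $t=1/2$, she recommends $2$ there only to the naive receiver, and
\[
U-\hat U=w(\rho_1)\delta^2\big[\tfrac32-(m-1)\big]+O(\delta^3)<0.
\]
If $t=-1/2$, she does so only to the rational receiver, and
\[
\hat U-U=\tfrac12w(\rho_1)\delta^2\big[1-(m-1)\big]+O(\delta^3)<0.
\]
The last assertions of the proposition follow from (i), (ii) and Proposition \ref{p:rule}.\qed

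\pf{Proposition \ref{p:size}}
(i) \emph{The bounds.} Shocks change neither $D$ nor $T$, so we suppress them. We use the standard maximal coupling, separately for each $\rho$. Let $\{\nu,\nu'\}=\{\mu,\hat\mu\}$, and let $\pi$ be optimal against $\nu$. Put $\theta=\min\{1,\nu/\nu'\}$ and
\[
\pi'(a|\sigma,\rho)=\theta\,\pi(a|\sigma,\rho)+(1-\theta)\,\frac{\sum_{\sigma'}(\nu-\nu')^+(\sigma',\rho)\,\pi(a|\sigma',\rho)}{\sum_{\sigma'}(\nu-\nu')^+(\sigma',\rho)}.
\]
If the denominator is zero, then $\theta=1$ at that $\rho$ and the second term is omitted. Since $\sum_\sigma(\nu'-\nu)^+=\sum_\sigma(\nu-\nu')^+$, we get
\[
\sum_\sigma\nu'\pi'=\sum_\sigma\min\{\nu,\nu'\}\pi+\sum_\sigma(\nu-\nu')^+\pi=\sum_\sigma\nu\pi
\]
for all $a$ and $\rho$. So $\pi'$ is obedient for $\nu'$. It lowers the sender's payoff by at most $\sum\mu(1-\theta)$. This equals $D$ if $\nu=\mu$, and $T$ if $\nu=\hat\mu$.

\emph{The supremum.} Let $S=\{\ell>1\}$, $A=\{0,1\}$ and $v=a$. The shock is $*$ with probability $1-\varepsilon$ and takes one other value otherwise. Action $0$ gives the receiver $0$. Action $1$ gives him $-1$ if $z=*$ and $(1-\varepsilon)\hat\mu(S)/\varepsilon$ otherwise. Obedience limits the perceived probability of action $1$ given $z=*$ to $\hat\mu(S)$. So $V\le(1-\varepsilon)\hat\mu(S)+\varepsilon$. Recommending $1$ exactly when $\omega\in S$ or $z\ne*$ is obedient for the naive receiver. Hence $\hat V-V\ge(1-\varepsilon)T$.

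\emph{The infimum.} Let $G=\{\ell<1\}$ and $B_\sigma=\sum_{\rho:(\sigma,\rho)\in G}\mu\ell$. Take $A=\Sigma\cup\{o\}$ and $v=\one\{a=\sigma\}$. The shock takes values in $\{*\}\cup\Sigma$, with $\zeta(*)=1-\varepsilon$ and the rest spread evenly. Action $o$ gives the receiver $0$. Action $\sigma$ gives him $-\ell(\sigma,\rho)$ if $z=*$, $(1-\varepsilon)B_\sigma/\zeta(\sigma)$ if $z=\sigma$, and $0$ otherwise.

Consider the signal that recommends $z$ if $z\ne*$, recommends $\sigma$ if $z=*$ and $\omega\in G$, and recommends $o$ otherwise. After each recommendation, a rational receiver expects $0$ from obeying and at most $0$ from deviating. So $V\ge(1-\varepsilon)\mu(G)$. For a naive receiver, the constraint for $(\sigma,o)$ implies
\[
\sum_\rho\mu(\sigma,\rho)\pi(\sigma|\sigma,\rho,*)=\sum_\rho\hat\mu(\sigma,\rho)\ell(\sigma,\rho)\pi(\sigma|\sigma,\rho,*)\le B_\sigma.
\]
So $\hat V\le(1-\varepsilon)\sum_\sigma B_\sigma+\varepsilon$, and $\hat V-V\le-(1-\varepsilon)D+\varepsilon$. Let $\varepsilon\to0$ in both constructions.

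(ii) Both $D$ and $T$ are symmetric in the two dimensions, so let $n=|\Sigma|$. Since $q(\rho)\ge\mu(\sigma,\rho)$, we have $(\mu-\hat\mu)^+\le\mu\,(1-p(\sigma))$. Hence $T\le1-\sum_\sigma p(\sigma)^2\le1-1/n$.

To bound $D$, write $\mathbb E$ for expectation under $\hat\mu$ and let $\xi=2\ell-1$. Since $4\ell(1-\ell)=1-\xi^2$,
\[
1-4D=\hat\mu(G^c)+\mathbb E[\xi^2\one_G].
\]
For each $\rho$, some $\sigma$ has $\ell(\sigma,\rho)\ge1$. Let $M(\rho)$ be the largest $p(\sigma)$ among these, and let $\varphi(\sigma,\rho)=p(\sigma)-M(\rho)$. Then $\hat\mu(G^c)\ge\mathbb E[M]$. The mean of $\xi$ is $1$ conditional on either coordinate, so
\[
\mathbb E[\xi\varphi]=\mathbb E[\varphi]=\sum_\sigma p(\sigma)^2-\mathbb E[M].
\]
On $G$ we have $\xi^2\ge\xi\varphi-\varphi^2/4$. Off $G$ we have $\xi\varphi\le0$. Thus $\xi^2\one_G\ge\xi\varphi-\varphi^2/4$ everywhere, and
\[
1-4D\ge\sum_\sigma p(\sigma)^2-\tfrac14\mathbb E[\varphi^2].
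\]
Let $W=\sum_\sigma(p(\sigma)-1/n)^2$, so that $\sum_\sigma p(\sigma)^2=1/n+W$. Each value of $\varphi$ is a difference of two values of $p$, so $\varphi^2\le2W$. Therefore $1-4D\ge1/n+W/2\ge1/n$.

Finally, let $\Sigma=R$ have $n$ elements and let $\mu(\sigma,\rho)=\tau/n^2+(1-\tau)\one\{\sigma=\rho\}/n$ with $0<\tau<1$. Then $D=\tau(1-\tau)(n-1)/n$ and $T=(1-\tau)(n-1)/n$. Taking $\tau=1/2$, and then letting $\tau\to0$, shows that both constants are sharp.\qed

\end{document}
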